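# STATE-CONSTRAINED OPTIMAL CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS IN THE INVISCID LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit $\nu\to0$ is studied for distributed optimal control of stationary Navier-Stokes flow with no-slip walls, under pointwise state constraints that include a speed limit. In two dimensions, if the wall-normal velocity is also bounded by a multiple of the distance to the wall, the optimal values converge to that of the Euler control problem for every target and control cost. Suppose next that the target is bounded and that the Euler problem has a regular stationary point which satisfies a pointwise coercivity condition and stays below the speed limit on the wall. Then all globally optimal states and controls converge to it in $L^2$: in two dimensions under the speed limit alone, and in three dimensions under the additional bound on the wall-normal velocity. With that bound the rate is $\nu^{1/4}$. The same rate holds in planar channels without backflow if the limit flow has no stagnation point on the wall. This rate is exact whenever the limit flow slips. The hypotheses are verified for smooth, strictly feasible targets and all control costs below a threshold independent of $\nu$.

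## 1. Introduction

Our subject is the limit $\nu\to0$ in the problem

$$(\mathcal P_\nu)\qquad\begin{cases}\min\ J(y,u)=\dfrac12\displaystyle\int_\Omega|y-z_d|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[2mm] \text{subject to}\quad -\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\ \phantom{\text{subject to}}\quad y|_\Gamma=0,\qquad y\in C.\end{cases}$$

Here $\Omega\subset\mathbb R^d$ is a bounded domain with smooth boundary $\Gamma$, $z_d\in\mathbf L^2(\Omega)$ is the target and $\alpha>0$ is the control cost. Put $r(x)=\operatorname{dist}(x,\Gamma)$ and $\Omega_h=\{x\in\Omega:r(x)<h\}$, and fix $r_0>0$ such that $r$ is smooth on $\overline{\Omega}_{r_0}$. The set $C$ consists of the continuous fields on $\overline\Omega$ which satisfy one of the following constraints.

- **(S)** *Speed limit.* $d=2$ and $|y|\le M$.
- **(B)** *No backflow.* $d=2$, $|y|\le M$ and $y\cdot e\ge0$. Here $\Omega$ is a closed channel: there is a smooth diffeomorphism $\Phi:\mathbb S^1\times[0,1]\to\overline\Omega$, and $e\circ\Phi=(\partial_s\Phi)^\perp$ is normal to the cross sections $s\mapsto\Phi(\sigma,s)$.
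- **(N)** *Bounded wall-normal velocity.* $d\in\{2,3\}$, $|y|\le M$, and $|y\cdot\nabla r|\le Lr$ in $\Omega_{r_0}$.

The numbers $M,L>0$ are arbitrary. In each case $C$ may contain further constraints $y(x)\in\mathcal K(x)$ on a compact subset of $\Omega$, with closed convex sets $\mathcal K(x)\ni0$.

De los Reyes and Griesse [11] derived optimality conditions for state-constrained problems of this form and proved Lipschitz stability with respect to $(\nu,\alpha,z_d)$. One of their motivations was to prevent backflow in channels. Their controls satisfy $\|u\|_{L^2}=O(\nu^2)$, which confines the theory to small Reynolds numbers, whereas backflow is mainly a concern at large ones. We ask whether stability persists at the reference viscosity $\nu=0$. The candidate limit is the control problem for the Euler equations, in which the fluid slips along the wall.

The obstacle is wall friction. The minimization runs over all steady flows, with forces bounded only in $L^2$, and the wall shear stress enters the cost linearly and with no favorable sign. An optimal control could therefore profit from a boundary layer that has no inviscid counterpart. We show that the state constraints exclude this.

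Lipschitz stability under control constraints was obtained in [20], and [7] replaces smallness by nonsingularity of the reference flow. Singular limits of flow control problems are treated in [3, 13]. In all these works the viscosity stays away from zero. We know of no earlier inviscid limit theorem for optimal control with no-slip walls.

Without control, the time-dependent inviscid limit is governed by Kato's criterion [18]. Sufficient conditions on the viscous flow near the wall are given in [8, 9, 22], and (N) is a constraint of that kind. In the stationary case, [14, 16, 17] construct flows close to given Prandtl layers, [15] classifies strong interior limits, and [12] excludes anomalous dissipation on the two-dimensional torus for compact families of forces. These results do not bound the friction of all competitors in $(\mathcal P_\nu)$.

Several of our tools are borrowed. The boundary layer corrector is Kato's. Test functions that are constant on streamlines come from Prandtl-Batchelor theory [4, 15]. The integration by parts in Lemma 5.2 is an endpoint case of the entropy identities for thin films [10]. The Stokes pressure in Lemma 3.1 is that of [19]. Pointwise conditions on the symmetric gradient of a multiplier appear in Brenier's dual problem for the Euler equations [6], and global optimality is deduced from a bound on the adjoint state in [2].

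We prove three principal results.

*(i)* Theorem 3.2: in case (N) with $d=2$, the optimal values converge to the inviscid one for all $\alpha$ and $z_d$.

*(ii)* Theorem 6.2: under regularity, coercivity and wall conditions on the inviscid problem alone (Assumption 4.2), all global solutions converge, with Lipschitz dependence on $\alpha$ and $z_d$ up to the viscous error. This error is logarithmic in case (S) and of order $\nu^{1/4}$ in cases (B) and (N). Proposition 4.4 verifies the assumption for smooth, strictly feasible targets and small $\alpha$.

*(iii)* Theorem 6.3: in cases (B) and (N), the order $\nu^{1/4}$ is exact if the inviscid optimum slips.

Section 2 collects facts on the state equations. Section 3 proves (i), and Section 4 treats the inviscid problem. Wall friction is estimated in Section 5, and Section 6 contains (ii) and (iii).

## 2. State Equations

Bold letters denote spaces of vector fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_A$ for the norm of $L^2(A)$. Let
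$$H=\{v\in\mathbf L^2(\Omega):\operatorname{div}v=0,\ v\cdot\nabla r=0\text{ on }\Gamma\},\qquad \mathcal W_0=\mathbf H^2(\Omega)\cap H,\qquad \mathcal W=\mathcal W_0\cap\mathbf H^1_0(\Omega),$$
and let $P$ be the orthogonal projector onto $H$. The form $c(u,v,w)=((u\cdot\nabla)v,w)$ is skew-symmetric in $v,w$ when $u\in\mathcal W_0$.

The viscosity is always assumed sufficiently small. Constants in $\lesssim$ and $O(\cdot)$ depend on the fixed data, but not on $\nu$, on layer widths or on the viscous flow. We fix a smooth $\eta:[0,\infty)\to[0,1]$ with $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$, and set $\eta_h=\eta(r/h)$.

Weak solutions with $u\in\mathbf L^2(\Omega)$ belong to $\mathcal W$ by [11, Proposition 2.4]. The state equations thus read
$$P\big(-\nu\Delta y+(y\cdot\nabla)y-u\big)=0,\qquad y\in\mathcal W.\tag{2.1}$$
A pair $(y,u)$ is *feasible* if (2.1) holds and $y\in C$. Uniqueness of the state is not required. Every feasible pair satisfies
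$$\nu\|\nabla y\|^2=(u,y)\lesssim\|u\|.\tag{2.2}$$
We also use the Stokes estimate $\|y\|_{\mathbf H^2}\lesssim\|P\Delta y\|$ for $y\in\mathcal W$, see [21, Ch. I].

For $d=2$ put $(a,b)^\perp=(-b,a)$. Each $y\in\mathcal W_0$ equals $\nabla^\perp\psi$ for some $\psi\in H^3(\Omega)$ that is constant on each component of $\Gamma$. The vorticity is $\omega=\Delta\psi$.

**Lemma 2.1.** *Let $d=2$ and let (2.1) hold. If $\Theta\in H^2(\Omega)$ and $\nabla\Theta=0$ on $\Gamma$, then*
$$\nu\int_\Omega D^2\psi:D^2\Theta+\int_\Omega\omega\,y\cdot\nabla\Theta=(u,\nabla^\perp\Theta).\tag{2.3}$$
*The second integral vanishes if $\Theta$ is a function of $\psi$.*

*Proof.* Test (2.1) with $\nabla^\perp\Theta$, and use $(y\cdot\nabla)y=\frac12\nabla|y|^2+\omega y^\perp$ and $y\cdot\nabla\psi=0$. □

Given $\varepsilon>0$, choose a smooth nondecreasing $\zeta$ on $[0,\infty)$ with
$$\zeta(0)=0<\zeta'(0),\qquad\zeta=1\text{ on }[1,\infty),\qquad s\zeta'(s)\le\varepsilon.$$
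This is possible because $\int_0^1ds/s=\infty$.

**Lemma 2.2.** *Let $v\in\mathbf C^2(\overline\Omega)\cap H$ and $0<h\le r_0$. There is $v^h\in\mathcal W$, equal to $v$ outside $\Omega_h$, such that in $\Omega_h$, with $s=r/h$,*
$$v^h=\zeta(s)v+s\zeta'(s)\big(v+O(r)\big),\qquad v^h\cdot\nabla r=\zeta(s)\,v\cdot\nabla r,\tag{2.4}$$
$$|D^jv^h|\lesssim h^{-j}\quad(j=0,1,2),\qquad|(\xi\cdot\nabla)v^h|\lesssim|\xi|+h^{-1}|\xi\cdot\nabla r|\quad(\xi\in\mathbb R^d).\tag{2.5}$$
*Moreover, $\partial_rv^h=2\zeta'(0)h^{-1}v$ on $\Gamma$.*

*Proof.* Use normal coordinates $(\sigma,r)$ with volume density $\vartheta$, and let $v^i$, $i<d$, be the tangential contravariant components of $v$. Define a $C^2$ field $b$ by $b\cdot\nabla r=0$ and
$$b^i(\sigma,r)=\vartheta(\sigma,r)^{-1}\int_0^r(\vartheta v^i)(\sigma,t)\,dt.$$
The definition does not depend on the chart of $\Gamma$. Since $v\in H$, we have $\operatorname{div}b=-v\cdot\nabla r$. Also $b=rv+O(r^2)$ and $(\xi\cdot\nabla)b=(\xi\cdot\nabla r)v+O(r|\xi|)$. Hence
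$$v^h=\zeta(r/h)\,v+h^{-1}\zeta'(r/h)\,b$$
is divergence free and vanishes on $\Gamma$. The other assertions follow by differentiation. □

## 3. Optimal Control Problems and Convergence of the Optimal Values

The pair $(0,0)$ is feasible, so $(\mathcal P_\nu)$ has a global solution by [11, Theorem 3.3]. Denote its value by $j_\nu$. Optimal controls lie in $H$, because $u$ may be replaced by $Pu$. Eliminating the control in the same way from the Euler equations gives
$$(\mathcal P_0)\qquad j_0=\inf_{y\in\mathcal W_0\cap C}\widetilde J(y),\qquad\widetilde J(y)=J\big(y,P((y\cdot\nabla)y)\big).$$

The next lemma says that viscosity cannot appreciably lower the force needed to sustain a flow.

**Lemma 3.1.** *In case (N) with $d=2$, there is a constant $K$ such that all $y\in\mathcal W\cap C$ satisfy*
$$\big\|P(-\nu\Delta y+(y\cdot\nabla)y)\big\|^2\ge\big\|P((y\cdot\nabla)y)\big\|^2+\tfrac12\|\nu P\Delta y\|^2-K\nu^{1/21}.$$

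*Proof.* Set $Z=\|\nu P\Delta y\|$ and $\nabla q=\nu(I-P)\Delta y$. Then $q$ is harmonic, and $\|\nabla q\|+\nu\|y\|_{\mathbf H^2}\lesssim Z$. Since $(y\cdot\nabla)y\in\mathbf H_0^1(\Omega)$ and $\Delta y=\nabla^\perp\omega$,
$$((y\cdot\nabla)y,\Delta y)=-(y\cdot\nabla\omega,\omega)=0.$$
The left side of the assertion therefore equals
$$\|P((y\cdot\nabla)y)\|^2+Z^2+2X,\qquad X=((y\cdot\nabla)y,\nabla q).$$
By Young's inequality it suffices to prove
$$|X|\lesssim\nu^{1/21}(1+Z)^{3/2}.\tag{3.1}$$

*Step 1: the wall stress.* Let $\tau=\nu\omega|_\Gamma$, so that $|\tau|=\nu|\partial_ry|$. Taylor's formula on normal segments of length $h=\nu^{2/3}$ gives
$$\|\tau\|_\Gamma\lesssim\nu\big(h^{-1}+h^{1/2}\|y\|_{\mathbf H^2}\big)\lesssim\nu^{1/3}(1+Z).\tag{3.2}$$

*Step 2: the pressure.* Let $\varpi$ be the harmonic extension of $\tau$. As $\nabla^\perp(\nu\omega-\varpi)\in H$, we have $\nabla q=\nabla^\perp\varpi-k$ with $k=P\nabla^\perp\varpi$. The field $k$ lies in the finite-dimensional space of curl-free elements of $H$, all of which are smooth. Integration by parts gives $\|k\|^2=(\nabla^\perp\varpi,k)\lesssim\|\tau\|_\Gamma\|k\|$.

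Let $-\Delta\varphi=1$ with $\varphi|_\Gamma=0$, so that $\varphi$ is comparable to $r$. Green's formula gives
$$2\int_\Omega\varphi|\nabla\varpi|^2=\int_\Gamma|\nabla\varphi|\,\tau^2-\int_\Omega\varpi^2\lesssim\|\tau\|_\Gamma^2.$$
Interior estimates for the harmonic field $\nabla q$ now yield
$$\|r^{1/2}\nabla q\|+\|r^{3/2}D^2q\|\lesssim\|\tau\|_\Gamma,\qquad\|\nabla q\|+\|rD^2q\|\lesssim Z.\tag{3.3}$$

*Step 3: away from the wall.* Put $\ell=\nu^{2/7}$ and $F=\eta_\ell\nabla q$. By (3.3) and the speed limit,
$$|c(y,y,\nabla q-F)|=|c(y,\nabla q-F,y)|\lesssim\int_{\{r>\ell\}}\big(|D^2q|+r^{-1}|\nabla q|\big)\lesssim\ell^{-1}\|\tau\|_\Gamma.$$

*Step 4: near the wall.* In the collar write $y=y_tt+y_nn$, with $n=\nabla r$ and $t=n^\perp$. Incompressibility gives $\partial_ty_t=-\partial_ny_n+O(1)$, and hence
$$(y\cdot\nabla)y=\big[2y_n\partial_ny_t-\operatorname{div}(y_ty_nn)\big]t+\operatorname{div}(y_ny)\,n+O(1).$$
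Multiply by $F$ and integrate the two divergences by parts. There is no boundary contribution, because $|y_n|\le Lr$ and $F,\,r\nabla F\in L^2$. Thus
$$|c(y,y,F)|\lesssim\int_{\Omega_{2\ell}}\big(|F|+r|\nabla F|+r|\nabla y||F|\big)\lesssim\ell^{1/2}Z+\ell^{1/2}\|\tau\|_\Gamma\|\nabla y\|_{\Omega_{2\ell}}.$$
Finally,
$$\|\nabla y\|^2_{\Omega_{2\ell}}\le-\int_\Omega\eta_{2\ell}\,y\cdot\Delta y+\frac12\int_\Omega|y|^2\Delta\eta_{2\ell}\lesssim\ell^{1/2}\nu^{-1}Z+\ell^{-1}.$$
Collecting terms and using (3.2), we obtain
$$|X|\lesssim\nu^{1/3}(1+Z)\big(\ell^{-1}+\ell^{3/4}\nu^{-1/2}Z^{1/2}\big)+\ell^{1/2}Z.$$
Since $\ell^{-1}=\ell^{3/4}\nu^{-1/2}=\nu^{-2/7}$, this gives (3.1). □

**Theorem 3.2.** *Consider case (N) with $d=2$, and let $\alpha>0$ and $z_d\in\mathbf L^2(\Omega)$ be arbitrary. Then $j_\nu\to j_0$ as $\nu\to0$. Any global solutions $(y_\nu,u_\nu)$ of $(\mathcal P_\nu)$ satisfy*
$$\widetilde J(y_\nu)\to j_0,\qquad\|u_\nu-P((y_\nu\cdot\nabla)y_\nu)\|\to0,\qquad\nu\|\nabla y_\nu\|^2\to0.$$

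*Proof.* Let $v=\nabla^\perp\psi\in\mathcal W_0\cap C$. Choose a smooth $\chi_\delta:\mathbb R\to[0,1]$ which vanishes at the finitely many boundary values of $\psi$ and equals $1$ at distance at least $\delta$ from them. Then $v_\delta=\chi_\delta(\psi)v$ belongs to $\mathcal W\cap C$, and
$$(v_\delta\cdot\nabla)v_\delta=\chi_\delta(\psi)^2(v\cdot\nabla)v.$$
On each level set of $\psi$ we have $v=0$ almost everywhere. Dominated convergence therefore gives $\widetilde J(v_\delta)\to\widetilde J(v)$. For fixed $\delta$, the state $v_\delta$ is feasible with the control $P(-\nu\Delta v_\delta+(v_\delta\cdot\nabla)v_\delta)$. Letting $\nu\to0$ and then $\delta\to0$ shows that $\limsup j_\nu\le j_0$.

Conversely, Lemma 3.1 gives
$$j_\nu\ge\widetilde J(y_\nu)+\tfrac\alpha4\|\nu P\Delta y_\nu\|^2-\tfrac\alpha2K\nu^{1/21},$$
and $\widetilde J(y_\nu)\ge j_0$. Hence $j_\nu\to j_0$, $\widetilde J(y_\nu)\to j_0$ and $\nu P\Delta y_\nu\to0$ in $\mathbf L^2(\Omega)$. The remaining claims follow from (2.1) and from $\nu\|\nabla y_\nu\|^2=-(\nu P\Delta y_\nu,y_\nu)$. □

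The theorem does not require the infimum $j_0$ to be attained. To obtain convergence of the flows themselves we need a second order condition.

## 4. Optimality Conditions for the Inviscid Problem

Fix reference data $\alpha_0>0$ and $z_{d,0}$, and write $J_0$ for the corresponding functional $J$.

**Definition 4.1.** Let $y_0\in\mathcal W_0\cap C$, $u_0=P((y_0\cdot\nabla)y_0)$ and $\lambda_0=\alpha_0u_0$. We call $y_0$ a *stationary point* of $(\mathcal P_0)$ if
$$(y_0-z_{d,0},w)+c(y_0,w,\lambda_0)+c(w,y_0,\lambda_0)\ge0\quad\text{whenever }y_0+w\in\mathcal W_0\cap C.\tag{4.1}$$

This is the first order necessary condition for minimizing $\widetilde J$ over the convex set $\mathcal W_0\cap C$.

**Assumption 4.2.** *The target $z_{d,0}$ is bounded, and there is a stationary point with $y_0,\lambda_0\in\mathbf C^2(\overline\Omega)$ such that, for some $\rho>0$,*
$$\tfrac12|\xi|^2-\xi\cdot(\xi\cdot\nabla)\lambda_0(x)\ge\rho|\xi|^2\quad\text{for all }x\in\Omega,\ \xi\in\mathbb R^d.\tag{AC$_0$}$$
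*Moreover $|y_0|<M$ on $\Gamma$, and in case (B) the field $y_0$ has no zero on $\Gamma$.*

Condition (AC$_0$) is a pointwise counterpart of condition (AC) in [11], and it does not involve the viscosity. We set
$$E(y,u)=\|y-y_0\|^2+\|u-u_0\|^2,\qquad\rho_0=\min\{\rho,\alpha_0/2\}.$$

**Lemma 4.3.** *Under Assumption 4.2, $y_0$ is the unique global solution of $(\mathcal P_0)$. Every feasible pair of $(\mathcal P_\nu)$ satisfies*
$$J_0(y,u)-J_0(y_0,u_0)\ge\rho_0E(y,u)-\nu(\Delta y,\lambda_0).\tag{4.2}$$

*Proof.* Put $w=y-y_0$. Then
$$J_0(y,u)-J_0(y_0,u_0)=(y_0-z_{d,0},w)+(\lambda_0,u-u_0)+\tfrac12\|w\|^2+\tfrac{\alpha_0}2\|u-u_0\|^2.$$
Since $\lambda_0\in H$, the state equations give
$$(\lambda_0,u-u_0)=-\nu(\Delta y,\lambda_0)+c(y_0,w,\lambda_0)+c(w,y_0,\lambda_0)-c(w,\lambda_0,w).$$
Now (4.1) and (AC$_0$) imply (4.2). The same computation with $\nu=0$ and $y\in\mathcal W_0\cap C$ proves the first claim. □

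Fix $\gamma\in(0,1)$ and let $\mathcal X=\mathbf C^{2,\gamma}(\overline\Omega)\cap H$. We call $z\in\mathcal X$ *strictly feasible* if:

- $|z|<M$ on $\overline\Omega$;
- $z\cdot e>0$ on $\overline\Omega$ in case (B);
- $|z\cdot\nabla r|\le L'r$ in $\Omega_{r_0}$ for some $L'<L$ in case (N);
- the sets $\mathcal K(x)$, if present, contain balls of a fixed radius about $z(x)$.

These properties persist under $C^1$-small perturbations within $\mathcal X$.

**Proposition 4.4.** *If $z_{d,0}\in\mathcal X$ is strictly feasible, there is $\alpha_*>0$ such that Assumption 4.2 holds for all $\alpha_0\in(0,\alpha_*]$.*

*Proof.* We use the Schauder estimates [1]
$$\|\nabla\varphi\|_{C^{j,\gamma}}\lesssim\|\Delta\varphi\|_{C^{j-1,\gamma}}+\|\partial_r\varphi\|_{C^{j,\gamma}(\Gamma)}\quad(j=1,2),\qquad\|w\|_{\mathcal X}\lesssim\|\operatorname{curl}w\|_{C^{1,\gamma}}+\|w\|\quad(w\in H).$$
In particular, $P$ is bounded on $\mathbf C^{1,\gamma}$ and $\mathbf C^{2,\gamma}$. Define
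$$T_vw=P((v\cdot\nabla)w),\qquad Q(v,l)=P\sum_jl_j\nabla v_j=-Q(l,v).$$
Since $\operatorname{curl}Q(v,l)=\sum_j\nabla l_j\times\nabla v_j$, we have $\|Q(v,l)\|_{\mathcal X}\lesssim\|v\|_{\mathcal X}\|l\|_{\mathcal X}$.

*Step 1: a transport equation* (compare [5]). We claim that there is $K_0$, depending only on $\Omega$ and $\gamma$, with the following property. If $v,f\in\mathcal X$ and $|\beta|\,\|v\|_{\mathcal X}$ is small, then
$$w-\beta T_vw=f$$
has a unique solution $w\in\mathcal X$, and $\|w\|_{\mathcal X}\le K_0\|f\|_{\mathcal X}$.

By scaling assume $\|v\|_{\mathcal X}\le1$. The flow $\Xi_t$ of $v$ preserves $\overline\Omega$, and composition with $\Xi_t$ has norm at most $K_1^{1+|t|}$ on $\mathbf C^{2,\gamma}$. For small $\beta$, the operator
$$Sf=\int_0^\infty \exp(-t)\,f\circ\Xi_{\beta t}\,dt$$
is therefore a right inverse of $I-\beta\,v\cdot\nabla$ on $\mathbf C^{2,\gamma}$, of norm at most $2K_1$.

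Let $\mathcal Rw=(I-P)((v\cdot\nabla)Pw)=\nabla\varphi$. Then
$$\Delta\varphi=\sum_{i,j}\partial_iv_j\,\partial_j(Pw)_i,\qquad\partial_r\varphi=-Pw\cdot(v\cdot\nabla)\nabla r\quad\text{on }\Gamma,$$
so $\mathcal R$ is bounded on $\mathbf C^{2,\gamma}$. Solve $w=S(f-\beta\mathcal Rw)$ by a Neumann series. The field $w'=(I-P)w$ satisfies $w'=\beta(I-P)((v\cdot\nabla)w')$, and testing with $w'$ gives $w'=0$. Thus $w$ is the required solution. Skew-symmetry of $T_v$ gives uniqueness, together with $\|w\|\le\|f\|$.

*Step 2: a fixed point.* Let $\beta=\sqrt{\alpha_0}$ and $B=K_0(\|z_{d,0}\|_{\mathcal X}+1)$. For $v,l$ in the closed ball of radius $B$ in $\mathcal X$, solve
$$w_\pm\mp\beta T_vw_\pm=z_{d,0}-\beta Q(v,l),$$
and set $y=(w_++w_-)/2$ and $k=(w_+-w_-)/2$. For small $\beta$, both lie in the same ball.

The $L^2$ bound of Step 1, together with
$$Q(v,l)-Q(v',l')=Q(v,l-l')-Q(l',v-v'),$$
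shows that $(v,l)\mapsto(y,k)$ has Lipschitz constant $O(\beta B)$ in $L^2$. The ball is closed in $L^2$, so there is a fixed point $(y_0,k)$. It satisfies
$$k=\beta T_{y_0}y_0,\qquad y_0-z_{d,0}-\beta T_{y_0}k+\beta Q(y_0,k)=0.$$
Hence $\lambda_0=\beta k$, and (4.1) holds with equality. These equations also give $\|y_0-z_{d,0}\|_{C^1}+\|\lambda_0\|_{C^1}\lesssim\beta$. For small $\beta$, then, $y_0$ is strictly feasible and (AC$_0$) holds. □

**Remark 4.5.** Assumption 4.2 also allows active constraints. Take a smooth $y_0\in H\cap C$ that satisfies the conditions on $\Gamma$, and take $\alpha_0$ so small that (AC$_0$) holds. Let $\mu\ge0$ be a bounded function vanishing outside $\{|y_0|=M\}$. Then (4.1) holds for
$$z_{d,0}=y_0-(y_0\cdot\nabla)\lambda_0+\sum_j(\lambda_0)_j\nabla(y_0)_j+\mu y_0.$$

## 5. Wall Friction

The last term in (4.2) is essentially the wall shear stress tested with $\lambda_0$. We estimate it for all feasible pairs, optimal or not. The first lemma verifies Kato's condition from the speed limit.

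**Lemma 5.1.** *Let $d=2$ and $R>0$. Every feasible pair with $\|u\|\le R$ satisfies $\nu\|\nabla y\|^2_{\Omega_\nu}\lesssim|\log\nu|^{-1/3}$.*

*Proof.* Put $\theta=|\log\nu|^{-1}$. The number of dyadic $h\in[\nu^{2/3},\nu^{1/3}]$ is of order $\theta^{-1}$. By (2.2), one of the shells $A=\Omega_{2h}\setminus\Omega_h$ satisfies $\nu\|\nabla y\|_A^2\lesssim\theta$. Set $\delta=\theta^{-1/6}\sqrt{\nu h}$, so that $\nu\le\delta\le h$.

On each component of the collar, normalize $\psi$ to vanish on $\Gamma$. Use (2.3) with
$$\Theta=\eta_hG(\psi),\qquad G(s)=\delta\arctan(s/\delta).$$
Note that $|G|\le2\delta$, $0<G'\le1$ and $|G''|\le G'/\delta$. The leading term of (2.3) is $I=\nu\int\eta_hG'(\psi)|D^2\psi|^2$. The term containing $G''$ is at most
$$\frac{\nu M^2}\delta\int_\Omega\eta_hG'(\psi)|D^2\psi|\le\frac I2+O\Big(\frac{\nu h}{\delta^2}\Big)=\frac I2+O(\theta^{1/3}).$$
The convective term satisfies
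$$\Big|\int_A\omega\,G(\psi)\,y\cdot\nabla\eta_h\Big|\lesssim\delta h^{-1/2}\|\nabla y\|_A\lesssim\theta^{1/3}.$$
The viscous terms containing derivatives of $\eta_h$ are $O(\nu h^{-1/2}\|\nabla y\|_A)=O(\nu^{1/6})$. The force term is $O(h^{1/2})=O(\nu^{1/6})$. Hence $I\lesssim\theta^{1/3}$.

In $\Omega_\nu$ we have $\eta_h=1$ and $|\psi|\le M\delta$, so $G'(\psi)\ge(1+M^2)^{-1}$ there. □

In case (B) we have $y\cdot e=\partial_s(\psi\circ\Phi)$, so $\psi$ is monotone across the channel. For either wall $\Gamma'$ we may therefore write $y=\pm\nabla^\perp\psi$ with $\psi\ge0$ in $\Omega$ and $\psi=0$ on $\Gamma'$. This sign allows us to test the equation with $\sqrt\psi$.

**Lemma 5.2.** *In case (B), let $(y,u)$ be feasible and let $\Gamma'$ and $\psi$ be as above. Put*
$$\Sigma=\{\psi<4\sqrt\nu\},\qquad N=|\Sigma|+\|u\|_\Sigma^2.$$
*Then*
$$\|\nu\,\partial_ry\|_{L^{3/2}(\Gamma')}\lesssim\nu^{1/6}N^{2/3},\qquad\nu\int_{\{\psi\le2\sqrt\nu\}}|\nabla y|^2\lesssim N.\tag{5.1}$$

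*Proof.* The sign of $\psi$ affects only the sign of the force term in (2.3).

For the second estimate take $\Theta=G(\psi)$ with $G'(s)=\eta(s/(2\sqrt\nu))^2$. As $|G''|\lesssim(G'/\nu)^{1/2}$, Young's inequality gives
$$\nu\int_\Omega G'(\psi)|D^2\psi|^2\lesssim|\Sigma|+\int_\Sigma|u|\lesssim N.$$

For the first estimate let $\varrho=\nu^{1/4}$, $a>0$ and $g=\sqrt{\psi+a}$. Then $g\in H^3(\Omega)$ and $\nabla g=0$ on $\Gamma$. Put $\chi(s)=\eta(s/\varrho)$ and $\Theta=\int_0^g\chi$. Below, $\chi$ and $k(s)=s\chi(s)$, with their derivatives, are evaluated at $g$. They vanish outside $\Sigma$.

*Step 1: an identity.* From $\Delta\psi=2g\Delta g+2|\nabla g|^2$ and $\Delta\Theta=\chi\Delta g+\chi'|\nabla g|^2$ we get
$$\frac12\int\Delta\psi\,\Delta\Theta=\int k|\Delta g|^2+\int k'|\nabla g|^2\Delta g+\int\chi'|\nabla g|^4.$$
Since $|\Delta g|^2-|D^2g|^2=\operatorname{div}(\Delta g\,\nabla g-D^2g\,\nabla g)$, two integrations by parts give
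$$\int k\big(|\Delta g|^2-|D^2g|^2\big)=-\frac32\int k'|\nabla g|^2\Delta g-\frac12\int k''|\nabla g|^4.$$
Eliminating the integral containing $k'$, we find
$$\frac32\int\Delta\psi\,\Delta\Theta=\int g\chi\big(|\Delta g|^2+2|D^2g|^2\big)+\int(\chi'-g\chi'')|\nabla g|^4.\tag{5.2}$$

*Step 2: a bound uniform in $a$.* Let $Y_a=\int g\chi|D^2g|^2$. On the support of $\chi'$ we have $|\nabla g|\le M/(2\varrho)$. Also $\int\Delta\psi\,\Delta\Theta=\int D^2\psi:D^2\Theta$, because both gradients vanish on $\Gamma$. Hence (2.3) and (5.2) give
$$\varrho^4Y_a\lesssim\varrho^{-1}|\Sigma|+\|u\|_\Sigma\|\chi\nabla g\|.$$
Another integration by parts yields
$$\|\chi\nabla g\|^2=-\int g\chi^2\Delta g-2\int g\chi\chi'|\nabla g|^2\lesssim(\varrho|\Sigma|Y_a)^{1/2}+\varrho^{-2}|\Sigma|.$$
Therefore
$$\varrho^4Y_a\lesssim N/\varrho+(N/\varrho)^{3/4}(\varrho^4Y_a)^{1/4},$$
and so $Y_a\lesssim\nu^{-5/4}N$.

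*Step 3: concentration at the wall.* For almost every point of $\Gamma'$, the restriction of $\psi$ to the normal segment belongs to $H^3(0,r_0)\subset C^2[0,r_0]$. It has the expansion $br^2+o(r^2)$, where $2b=|\partial_ry|$ at that point. In the variable $s=r/\sqrt a$, the function $g/\sqrt a$ converges to $(1+bs^2)^{1/2}$ in $C^2_{\rm loc}[0,\infty)$ as $a\to0$. Consequently,
$$\liminf_{a\to0}\int_0^{r_0}g\chi\,|\partial_r^2g|^2\,dr\ge\int_0^\infty\frac{b^2\,ds}{(1+bs^2)^{5/2}}=\frac23\,b^{3/2}.$$
Fatou's lemma on $\Gamma'$ gives $\int_{\Gamma'}|\partial_ry|^{3/2}\lesssim\nu^{-5/4}N$, which is the first estimate. □

Define
$$m(\nu)=|\log\nu|^{-1/12}\ \text{ in case (S)},\qquad m(\nu)=\nu^{1/4}\ \text{ in cases (B) and (N)}.$$

**Proposition 5.3.** *Let Assumption 4.2 hold and let $R,\kappa>0$. There is $K$ such that every feasible pair with $\|u\|\le R$ satisfies*
$$\nu|(\Delta y,\lambda_0)|\le\kappa E(y,u)+K\,m(\nu)^2.$$

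*Proof.* The field $\phi=\lambda_0-\lambda_0^h$ from Lemma 2.2 belongs to $H$, is uniformly bounded, and vanishes outside $\Omega_h$. By (2.1),
$$\nu(\Delta y,\lambda_0)=-\nu(\nabla y,\nabla\lambda_0^h)+c(y,y,\phi)-(u,\phi).\tag{5.3}$$

*Case (S).* Take $h=\nu$. By (2.2) and (2.5), the right side of (5.3) is $O(\nu^{1/2}+\nu^{1/2}\|\nabla y\|_{\Omega_\nu})$. Lemma 5.1 gives the claim.

*Case (N).* Take $h=\sqrt\nu$. The first term in (5.3) equals $\nu(y,\Delta\lambda_0^h)=O(h)$. The constraint and (2.5) show that $(y\cdot\nabla)\phi$ is bounded, so $c(y,y,\phi)=-c(y,\phi,y)=O(h)$. Finally, $|(u,\phi)|\lesssim h+h^{1/2}\|u-u_0\|$. Young's inequality gives the claim.

*Case (B).* Consider the wall $\Gamma'=\{s=0\}$; the other wall is treated in the same way. Let $\psi_0$ be the stream function of $y_0$ that vanishes on $\Gamma'$. The field $y_0$ is tangent to $\Gamma$ and nonzero there, so $y_0\cdot e>0$ on $\Gamma$. Monotonicity then gives $\psi_0\ge c_0s$ throughout the channel, for some $c_0>0$.

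At points of $\Sigma$ with $c_0s\ge8\sqrt\nu$ we have $\psi_0-\psi\ge c_0s/2$. Hardy's inequality along the cross sections yields
$$|\Sigma|\lesssim\sqrt\nu+\int_\Omega\frac{|\psi-\psi_0|^2}{s^2}\lesssim\sqrt\nu+\|y-y_0\|^2.$$
Since $u_0$ is bounded, it follows that
$$N\lesssim\sqrt\nu+E(y,u).\tag{5.4}$$
Green's formula and (5.1), applied to both walls, give
$$\nu|(\Delta y,\lambda_0)|\lesssim\nu|(y,\Delta\lambda_0)|+\|\nu\,\partial_ry\|_{L^1(\Gamma)}\lesssim\nu+\nu^{1/6}\big(\sqrt\nu+E(y,u)\big)^{2/3}.$$
Young's inequality with exponents $3$ and $3/2$ completes the proof. □

## 6. Stability at Vanishing Viscosity

Lemma 4.3 and Proposition 5.3 bound the cost of every feasible pair from below. It remains to construct one feasible pair whose cost is close to $j_0$. No optimality system for $(\mathcal P_\nu)$ is needed. This matters in cases (B) and (N), where the Slater condition of [11] fails at the wall.

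**Lemma 6.1.** *Under Assumption 4.2 there is a feasible pair $(\hat y,\hat u)$ of $(\mathcal P_\nu)$ with*
$$E(\hat y,\hat u)+|J_0(\hat y,\hat u)-J_0(y_0,u_0)|\lesssim\sqrt\nu.$$

*Proof.* Fix $\varepsilon$ in Lemma 2.2 such that $(1+\varepsilon)|y_0|<M$ on $\Gamma$. With $h=\sqrt\nu$, set
$$\hat y=y_0^h,\qquad\hat u=u_0+(\hat y\cdot\nabla)\hat y-(y_0\cdot\nabla)y_0-\nu\Delta\hat y.$$
Then (2.1) holds. By (2.4), $\hat y$ obeys the speed limit for small $h$. The same formula shows that it inherits the constraint in (N) and, since $y_0\cdot e>0$ on $\Gamma$, the constraint in (B). Interior constraints are unaffected.

We have $|\hat y\cdot\nabla r|\lesssim r$. Hence (2.5) shows that $\hat y-y_0$ and $\hat u-u_0$ are $O(1)$ in $\Omega_h$, and they are $O(\nu)$ elsewhere. Their $L^1$ norms and squared $L^2$ norms are therefore $O(h)$. The claim follows because $y_0$, $u_0$ and $z_{d,0}$ are bounded. □

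**Theorem 6.2.** *Let Assumption 4.2 hold in one of the cases (S), (B), (N). There are $\nu_0,K>0$ with the following property. If $0<\nu\le\nu_0$, $|\alpha-\alpha_0|\le\alpha_0/2$ and $\|z_d-z_{d,0}\|\le1$, then every global solution $(y,u)$ of $(\mathcal P_\nu)$ satisfies*
$$\|y-y_0\|+\|u-u_0\|\le K\big(m(\nu)+|\alpha-\alpha_0|+\|z_d-z_{d,0}\|\big).\tag{6.1}$$
*For $(\alpha,z_d)=(\alpha_0,z_{d,0})$, moreover,*
$$-K\,m(\nu)^2\le j_\nu-j_0\le K\sqrt\nu.\tag{6.2}$$

*Proof.* Comparison with $(0,0)$ bounds $\|u\|$ uniformly. Write $E=E(y,u)$ and $\delta=|\alpha-\alpha_0|+\|z_d-z_{d,0}\|$. Lemma 4.3 and Proposition 5.3 with $\kappa=\rho_0/2$ give
$$J_0(y,u)-J_0(y_0,u_0)\ge\tfrac{\rho_0}2E-O(m(\nu)^2).\tag{6.3}$$
On the other hand, $J(y,u)\le J(\hat y,\hat u)$. Hence
$$J_0(y,u)-J_0(\hat y,\hat u)\le(z_d-z_{d,0},y-\hat y)+\tfrac{\alpha_0-\alpha}2\big(\|u\|^2-\|\hat u\|^2\big)\lesssim\delta\big(E^{1/2}+\nu^{1/4}\big).$$
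With Lemma 6.1 and (6.3), this yields
$$E\lesssim m(\nu)^2+\delta\big(E^{1/2}+\nu^{1/4}\big),$$
and (6.1) follows. For $\delta=0$, Lemma 6.1 and (6.3) give (6.2). □

**Theorem 6.3.** *In case (B) or (N), let Assumption 4.2 hold and suppose that $y_0$ does not vanish identically on $\Gamma$. For $(\alpha,z_d)=(\alpha_0,z_{d,0})$ and small $\nu$, every global solution satisfies*
$$\nu^{1/4}\lesssim\|y-y_0\|\lesssim\nu^{1/4}.$$

*Proof.* Theorem 6.2 gives $E(y,u)\lesssim\sqrt\nu$, and in particular the upper bound. Let $h=\kappa\sqrt\nu$ with a small $\kappa\in(0,1)$. The constants below do not depend on $\kappa$.

*Case (B).* By (5.4), $N\lesssim\sqrt\nu$. If $\kappa M\le2$, the layer $A$ of width $h$ along $\Gamma'$ lies in $\{\psi\le2\sqrt\nu\}$. Poincaré's inequality and (5.1) give
$$\|y\|_A\lesssim h\|\nabla y\|_A\lesssim\kappa\nu^{1/4}.$$
But $\|y_0\|_A\gtrsim\kappa^{1/2}\nu^{1/4}$. A sufficiently small fixed $\kappa$ gives the lower bound.

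*Case (N).* Test (2.1) with $\phi=y_0^h-y_0^{2h}\in\mathcal W$, which vanishes outside $\Omega_{2h}$. As in Proposition 5.3,
$$\nu|(y,\Delta\phi)|\le|c(y,\phi,y)|+|(u,\phi)|\lesssim h+h^{1/2}\nu^{1/4}\lesssim\kappa^{1/2}\nu^{1/2}.$$
On $\Gamma$ we have $\partial_r\phi=\zeta'(0)h^{-1}y_0$, so Green's formula gives
$$(y_0,\Delta\phi)=-\zeta'(0)h^{-1}\|y_0\|_\Gamma^2+O(h).$$
Since $\|\Delta\phi\|\lesssim h^{-3/2}$, we arrive at
$$\kappa^{-1}\nu^{1/2}\lesssim\kappa^{1/2}\nu^{1/2}+\kappa^{-3/2}\nu^{1/4}\|y-y_0\|.$$
Again a sufficiently small fixed $\kappa$ gives the lower bound. □

**Corollary 6.4.** *Let $z_{d,0}\in\mathcal X$ be strictly feasible and let $0<\alpha_0\le\alpha_*$. Then $(\mathcal P_0)$ has a unique solution, and (6.1) and (6.2) hold. In case (B), the error in the optimal velocity for the reference data is of exact order $\nu^{1/4}$.*

*Proof.* Combine Lemma 4.3, Proposition 4.4 and Theorems 6.2 and 6.3. □

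**Remark 6.5.** Our three-dimensional results require (N). The arguments for (S) and (B) use the stream function, and we do not know whether these constraints suffice for $d=3$. We do not claim that the logarithmic rate in case (S) is optimal, and we have not identified a limiting boundary layer profile.

## References

[1] S. Agmon, A. Douglis, and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.*, 17:35–92, 1964.

[2] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

[3] N. Arada. Optimal control of steady second grade fluids with Dirichlet boundary conditions. arXiv:1511.00432.

[4] G. K. Batchelor. On steady laminar flow with closed streamlines at large Reynolds number. *J. Fluid Mech.*, 1:177–190, 1956.

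[5] H. Beirão da Veiga. Existence results in Sobolev spaces for a stationary transport equation. *Ricerche Mat.*, 36(suppl.):173–184, 1987.

[6] Y. Brenier. The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem. *Comm. Math. Phys.*, 364:579–605, 2018.

[7] E. Casas, M. Mateos, and J.-P. Raymond. Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier-Stokes equations. *SIAM J. Control Optim.*, 46:952–982, 2007.

[8] P. Constantin, T. Elgindi, M. Ignatova, and V. Vicol. Remarks on the inviscid limit for the Navier-Stokes equations for uniformly bounded velocity fields. *SIAM J. Math. Anal.*, 49:1932–1946, 2017.

[9] P. Constantin, I. Kukavica, and V. Vicol. On the inviscid limit of the Navier-Stokes equations. *Proc. Amer. Math. Soc.*, 143:3075–3090, 2015.

[10] R. Dal Passo, H. Garcke, and G. Grün. On a fourth-order degenerate parabolic equation: global entropy estimates, existence, and qualitative behavior of solutions. *SIAM J. Math. Anal.*, 29:321–342, 1998.

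[11] J. C. de los Reyes and R. Griesse. State-constrained optimal control of the three-dimensional stationary Navier-Stokes equations. *J. Math. Anal. Appl.*, 343:257–272, 2008.

[12] L. De Rosa and J. Park. Dissipation concentration in two-dimensional fluids. arXiv:2508.01440.

[13] C. Gariboldi and T. Takahashi. Asymptotic analysis of an optimal control problem for a viscous incompressible fluid with Navier slip boundary conditions. arXiv:1910.11699.

[14] D. Gérard-Varet and Y. Maekawa. Sobolev stability of Prandtl expansions for the steady Navier-Stokes equations. arXiv:1805.02928.

[15] C. Gui, C. Xie, and H. Xu. A selection principle for 2D steady Euler flows via the vanishing viscosity limit. arXiv:2601.08647.

[16] Y. Guo and S. Iyer. Validity of steady Prandtl layer expansions. arXiv:1805.05891.

[17] S. Iyer and N. Masmoudi. Global-in-$x$ stability of steady Prandtl expansions for 2D Navier-Stokes flows. arXiv:2008.12347.

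[18] T. Kato. Remarks on zero viscosity limit for nonstationary Navier-Stokes flows with boundary. In *Seminar on Nonlinear Partial Differential Equations*, pages 85–98. Springer, New York, 1984.

[19] J.-G. Liu, J. Liu, and R. L. Pego. Stability and convergence of efficient Navier-Stokes solvers via a commutator estimate. *Comm. Pure Appl. Math.*, 60:1443–1487, 2007.

[20] T. Roubíček and F. Tröltzsch. Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations. *Control Cybernet.*, 32:683–705, 2003.

[21] R. Temam. *Navier-Stokes Equations, Theory and Numerical Analysis*. North-Holland, Amsterdam, 1984.

[22] R. Temam and X. Wang. On the behavior of the solutions of the Navier-Stokes equations at vanishing viscosity. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 25:807–828, 1997.
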